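\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, times}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\W{\mathcal W}
\def\A{\mathcal A}
\def\B{\mathcal B}
\def\cP{\mathcal P}
\def\cS{\mathcal S}
\def\cJ{\mathcal J}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\title{How many units can sequential sampling save\\ over the recursive Neyman allocation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recursive Neyman algorithm, {\em rNa}, optimally allocates $n$ units among $K$ strata under stratified SRSWOR with the $\pi$-estimator. We ask how many of these units an arbitrary sequential design with an arbitrary estimator can save. The mean squared error must stay within the planned variance of {\em rNa} for every population whose strata standard deviations are at most their planning values. We prove that the saving is $O(K+K^{3/5}n^{1/5})$, and that it is at most $K$ if the design is non-adaptive or the estimator is unbiased. For every fixed $K\ge2$ and suitable strata, a two-phase strategy of fixed size attains the order $n^{1/5}$. For two identical strata of size $N$ with sampling fraction $1-\rho$, the saving has order $\min\{1/\rho,\,N^{1/2}\rho^{3/2}\}$, up to an additive constant. Thus the largest improvement occurs in strata which just fail to be {\em take-all}.
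\end{abstract}

\section{Introduction}
The allocation of Neyman (1934) may ask for more units than a stratum contains. The usual remedy is to enumerate such strata completely, reallocate the rest of the sample, and repeat. Weso\l owski, Wieczorkowski and W\'ojciak (2022) proved that this recursive Neyman algorithm, {\em rNa}, returns the best feasible allocation. Their theorem takes the design and the estimator as given. Here we study how much can be gained when both are free.

Let $U=\bigcup_{w\in\W}U_w$ be a population divided into $K$ strata of sizes $N_w\ge2$. We estimate the total $t=\sum_{i\in U}y_i$. Write $S_w^2$ for the variance of $y$ in $U_w$, with divisor $N_w-1$. The survey is planned with numbers $\sigma_w>0$ in place of $S_w$ and with a sample size $0<n<\sum_wN_w$. The allocation found by {\em rNa} is
\begin{equation}\label{rna}
x_w=N_wf_w,\qquad f_w=\min\{1,s\sigma_w\},\qquad w\in\W,
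\end{equation}
where $s>0$ is determined by $\sum_wx_w=n$. We put $\rho_w=1-f_w$, so the {\em take-all} strata are those with $\rho_w=0$. For simple random sampling without replacement (SRSWOR) in strata, the planned variance of the $\pi$-estimator is
$$
D^2=\sum_{w\in\W}N_w\sigma_w^2\left(\tfrac{N_w}{x_w}-1\right).
$$
After the $x_w$ are rounded up, this precision is guaranteed on the whole class
$$
\cP=\left\{y\in\R^U:\ S_w\le\sigma_w\ \mbox{ for all } w\in\W\right\}.
$$

A {\em strategy} selects units one at a time, stops after $\tau$ distinct units, and returns an estimate $\hat t$. Every decision may depend on the planning data, on the labels and values seen so far, and on a random device. The strategy is {\em non-adaptive} if the sample does not depend on the values. It is {\em unbiased} if $\E_y\hat t=t$ for all $y\in\cP$. As in the deficiency of Hodges and Lehmann (1970), we measure improvement in sample units.

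\begin{problem}\label{probl}
{\em Given $n$ and $N_w,\sigma_w$, $w\in\W$, find the saving
$$
\Delta=n-\inf\,\sup_{y\in\cP}\E_y\tau,
$$
where the infimum runs over all strategies such that $\E_y(\hat t-t)^2\le D^2$ for every $y\in\cP$.}
\end{problem}

The closest earlier results say that nothing can be saved. Aggarwal (1959) stated, and Bickel and Lehmann (1981) proved, that the mean of a simple random sample is minimax over populations of bounded variance. A recent preprint (arXiv:2612.45365, Proposition H.4) extends this to the adaptive choice of a given number of units from one unstratified population. Joshi (1979) proved optimality of SRSWOR and the sample mean among unbiased strategies, and Stenger (1989) proved asymptotic minimaxity of stratified sampling for several parameter spaces. Aronow and Lopatto (2026) treat unbiased estimation of bounded outcomes. Adaptive stratified sampling, as in \'Etor\'e and Jourdain (2010) or Zhao (2023), has a different aim: it learns unknown variances in order to approach the Neyman allocation. We know of no earlier solution of Problem \ref{probl}, in which the strata sample sizes may depend on the data and the estimator may be biased.

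Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line. Our first result limits every strategy.

\begin{theorem}\label{limit}
(i) For every set $\A\subseteq\W$ containing no take-all stratum,
\begin{equation}\label{lim}
\Delta\le C\bigg(K+\sum_{w\in\A}\frac1{\rho_w}+\Big(\sum_{w\notin\A}x_w\rho_w^3\Big)^{1/2}\bigg).
\end{equation}
In particular, $\Delta\le C\,(K+K^{3/5}n^{1/5})$.

(ii) If Problem \ref{probl} is restricted to non-adaptive strategies, or to unbiased strategies, then $\Delta\le K$.
\end{theorem}

The second result shows that adaptivity and bias together give an unbounded saving. For $0<\rho<1$ let
$$
d(N,\rho)=\min\left\{1/\rho,\ N^{1/2}\rho^{3/2}\right\}.
$$

\begin{theorem}\label{gain}
Suppose that two of the strata have the same size $N$ and the same planning value, and that their common value $\rho$ of $\rho_w$ is positive. Then there is a two-phase strategy with non-random total sample size at most
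$$
n-c\,d(N,\rho)+CK,
$$
whose mean squared error is at most $D^2$ for every $y\in\cP$.
\end{theorem}

Theorem \ref{gain} assumes nothing about higher moments or outliers. For fixed $K$ the two theorems match.

\begin{corollary}\label{cor}
(i) For $K\ge2$ strata of common size $N$ and common planning value, with $\rho=1-n/(KN)$,
$$
c\,d(N,\rho)-CK\le\Delta\le CK\,\big(1+d(N,\rho)\big).
$$
(ii) For fixed $K\ge2$ and all sufficiently large $n$, the supremum of $\Delta$ over $(N_w,\sigma_w)_{w\in\W}$ lies between $c\,n^{1/5}$ and $CK^{3/5}n^{1/5}$.
\end{corollary}

In Section 2 we construct the strategy and prove Theorem \ref{gain}. In Section 3 we prove Theorem \ref{limit} and Corollary \ref{cor}. Three technical lemmas of Section 2 are proved in the Appendix.

\section{The two-phase strategy}
Consider two strata $U_1,U_2$ of size $N$ with $S_1,S_2\le1$. Let $m<N$ be a positive integer and put
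$$
\rho=\tfrac mN,\qquad d=d(N,\rho)=\min\left\{\tfrac1\rho,\ \rho\sqrt m\right\},\qquad r(j)=\tfrac j{N-j}.
$$
Leaving $m$ units unsampled in each stratum guarantees the variance $2Nr(m)$. We will lower this by $cd$ without changing the total sample size. We assume throughout that $d$ is large. Note that $\rho\le1/d$ and $d^2\le\sqrt m$.

The strategy combines two effects. If $S_1$ is close to 1, the sum of squares in a large sample tells how variable the unseen units of $U_1$ are. Moving units between the strata accordingly gains an amount of order $1/\rho$. This fails when the squared deviations are nearly constant, that is, when $U_1$ is close to a balanced two-valued population. For such populations, shrinkage of the kind used by Hodges and Lehmann (1950) gains an amount of order $\rho\sqrt m$. The difficulty is to obtain these gains without a larger loss elsewhere in $\cP$.

Let $k=N-2m$ and $\kappa=k/(k+1)$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Define
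$$
\omega(a)=a^2(1-e^{-a^2}),\qquad g(a)=a(1-e^{-a^2})\chi(\rho a^2).
$$
For a set $\cS\subseteq U_1$ with mean $\bar y_\cS$ put
$$
u_i=y_i-\bar y_\cS,\qquad Q=\sum_{i\in\cS}u_i^2,\qquad X=\kappa\,\frac{k-1-Q}{\sqrt m}.
$$
Heavy tails force us to use many scales. For $\theta\in\{1,\frac12,\frac14,\ldots\}$ let $\beta=\theta^{1/2}m^{-1/4}$ and $a_i=\beta u_i$, and define the following functions of $\cS$:
$$
G_\theta=\sqrt\rho\sum_{i\in\cS}g(a_i),\qquad\Omega_\theta=\rho\sum_{i\in\cS}\omega(a_i),\qquad\Omega^\circ_\theta=\rho\sum_{i\in\cS}a_ig(a_i),
$$
$$
W_\theta=\theta X+18\,\Omega_\theta,\qquad Z_\theta=e^{-W_\theta},\qquad F_\theta=\frac1{1+Z_\theta},\qquad F=\frac12\sum_\theta\theta F_\theta\in[0,1].
$$
Thus $G_\theta$ is a truncated skewness, and $0\le\Omega_\theta^\circ\le\Omega_\theta$ are truncated kurtoses. The shrinkage term is
$$
\Phi=A\,\Phi_0-Z_1\tanh G_1,\qquad\mbox{where}\quad\Phi_0=\frac{\tanh G_1}{1+\Omega_1^\circ},
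$$
and the absolute constant $A$ is fixed in \eqref{defA} below. For a set function $H$ and $|\cS|=k+1$ we write
$$
JH(\cS)=\sum_{i\in\cS}u_i\,H(\cS\setminus\{i\}),\qquad\cJ_\theta H(\cS)=\sqrt\rho\sum_{i\in\cS}a_i\,H(\cS\setminus\{i\})=\sqrt\rho\,\beta\,JH(\cS).
$$
Both operators annihilate constants. Finally, let $\eta,p\in(0,1]$ be small absolute constants, chosen in the proof of Proposition \ref{main}. Until then, constants $C$ do not depend on them. Put $L=\lceil\eta d\sqrt m\,\rceil$ and $r_\pm=r(m\pm L)$. For large $d$ we have $L\le2\eta d\sqrt m\le m/100$ and $\rho/2\le r_\pm\le2\rho$.

The strategy consists of the following steps.
\begin{enumerate}
\item[\footnotesize Step 1:] Draw $k+1$ units from $U_1$ at random, one by one, without replacement. Let $\cS_j$ denote the set of the first $j$ units drawn.
\item[\footnotesize Step 2:] With probability $F(\cS_k)$ set $l=N-m+L$ and $r=r_-$. Otherwise set $l=N-m-L$ and $r=r_+$.
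\item[\footnotesize Step 3:] Continue the draws from $U_1$ up to $l$ units. Draw an SRSWOR sample $\cS'$ of size $2(N-m)-l$ from $U_2$.
\item[\footnotesize Step 4:] Compute $\Psi=\Psi_1(\cS_{k+1})+\Psi_2(\cS_k)+\Psi_3(\cS_k)$, where
$$
\Psi_1=-\tfrac12(r_+^2-r_-^2)\,JF,\qquad\Psi_2=-\rho^{3/2}m^{-1/4}\sum_\theta\theta\,G_\theta Z_\theta,\qquad\Psi_3=\eta pd\,\rho^{1/2}m^{-1/4}\,\Phi.
$$
\item[\footnotesize Step 5:] Return $\hat t=N\bar y_{\cS_l}+N\bar y_{\cS'}+\Psi/r$.
\end{enumerate}

The term $\Psi_1$ cancels an error caused by the data-dependent sample size, and $\Psi_2$ pays for the variance of $\Psi_1$. We begin with an exact formula for the mean squared error, in the spirit of the unbiased risk estimate of Stein (1981). Expectations in this section refer to the design, and $J$, $\cJ_\theta$ are evaluated at $\cS_{k+1}$.

\begin{lemma}\label{ident}
Let $v$ be the variance of $y$ in $U_1\setminus\cS_k$, with divisor $2m-1$. Then
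$$
\E(\hat t-t)^2=N\,\E\left[rv+(r_++r_--r)S_2^2\right]-2\,\E J(\Psi_2+\Psi_3)+\E(\Psi/r)^2.
$$
\end{lemma}
\begin{proof}
Given $l$ and the draws from $U_1$, the estimator $N\bar y_{\cS'}$ is unbiased for the total in $U_2$, with variance $N(r_++r_--r)S_2^2$. It remains to treat $U_1$.

Let $Y_1,\ldots,Y_N$ be its values in the random order of drawing, with running means $\bar Y_j$. Put $e=N(\bar Y_l-\bar Y_N)$, $q_i=Y_i-\bar Y_k$ and $\xi_j=j(Y_{j+1}-\bar Y_j)$. Since $r=(N-l)/l$,
$$
e=r\sum_{k<i\le l}q_i-\sum_{i>l}q_i.
$$
The coefficients sum to $-rk$, and their squares sum to $rN-r^2k$. Write $\E_j$ for the expectation given $l$ and the first $j$ draws. Under $\E_k$ the $q_i$, $i>k$, are exchangeable. If $\gamma=\E_kq_{k+1}q_{k+2}$, then $\E_kq_{k+1}^2=v+\gamma$. Also $\xi_k=kq_{k+1}$ and $\xi_{k+1}=(k+1)q_{k+2}-q_{k+1}$. Hence
$$
\E_ke^2=rNv+r^2k(k\gamma-v)=rNv+r^2\,\E_k\xi_k\xi_{k+1},\qquad\E_ke=-r\,\E_k\xi_k.
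$$
In the same way $\E_{k+1}e=-r\,\E_{k+1}\xi_{k+1}$. Therefore
$$
\E(e+\Psi/r)^2=N\E rv+\E r^2\xi_k\xi_{k+1}-2\,\E\xi_{k+1}\Psi_1-2\,\E\xi_k(\Psi_2+\Psi_3)+\E(\Psi/r)^2.
$$
Given $\cS_{k+1}$ and the later draws, draw number $k+1$ is a uniform element $i$ of $\cS_{k+1}$, and $\xi_k=(k+1)u_i$. So the conditional mean of $\xi_kH(\cS_k)$ is $JH$, for any $H$. This identifies the fourth term. The mean of $r^2$ given the order is $r_+^2-(r_+^2-r_-^2)F(\cS_k)$, so the second term equals $2\,\E\xi_{k+1}\Psi_1$ and cancels the third.
\end{proof}

The next three lemmas hold whenever $S_1\le1$ and $d$ exceeds an absolute constant. They do not involve $\eta$ or $p$.

\begin{lemma}\label{delet}
There is an absolute constant $C_1$ with the following property. For every $\cS\subset U_1$ of size $k+1$, every $\theta$ (omitted as an index) and every 1-Lipschitz function $h$,
\begin{align}
\big|\cJ(h(G)Z)+G\,h(G)Z\big|&\le C_1(1+|h(G)|)(1+\Omega)Z,\label{d1}\\
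\rho\,(\cJ F_\theta)^2&\le C\left(\rho G^2+(1+\Omega)^2\right)Z.\label{d2}
\end{align}
Moreover, $|\cJ_1\Phi_0|\le C$.
\end{lemma}

We fix $A>0$ so large that
\begin{equation}\label{defA}
A\tanh'x+x\tanh x\ge6C_1+1\qquad\mbox{for all }x\in\R.
\end{equation}

\begin{lemma}\label{moments}
At each of the samples $\cS_k$ and $\cS_{k+1}$,
$$
\sup_\theta\,\E\left[(1+\Omega_\theta)^2(Z_\theta+Z_\theta^2)\right]\le C\qquad\mbox{and}\qquad\sum_\theta|\Cov(\Omega_\theta,F_\theta)|\le C\rho^{1/4}.
$$
\end{lemma}

With all statistics evaluated at $\cS_k$, define
$$
\delta=\E X=\frac{\kappa(k-1)(1-S_1^2)}{\sqrt m},\qquad T=\sum_\theta\Cov(W_\theta,F_\theta).
$$
Then $\delta\ge0$. Each term of $T$ is non-negative, since $F_\theta$ is an increasing function of $W_\theta$. The number $\delta$ measures the slack in the variance bound, and $T$ measures the gain from Step 2. The key lemma says that shrinkage gains whenever both are small.

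\begin{lemma}\label{dich}
We always have $\E\cJ_1\Phi\ge-C$. There is an absolute constant $\varepsilon>0$ such that $\E\cJ_1\Phi\ge e^{-20}$ whenever $d\ge1/\varepsilon$ and $\delta+T\le\varepsilon$.
\end{lemma}

\begin{proposition}\label{main}
There are absolute constants $\eta,p,c,d_0>0$ such that, for $d\ge d_0$ and all populations with $S_1,S_2\le1$,
$$
\E(\hat t-t)^2\le2Nr(m)-cd.
$$
\end{proposition}
\begin{proof}
We estimate the terms in Lemma \ref{ident}.

{\em The design term.} Let $\bar r=(r_++r_-)/2$ and $\ell=N(r_+-r_-)/2\in[L,2L]$. The first term equals
\begin{equation}\label{first}
N\bar r\,(S_1^2+S_2^2)-\ell\,(2\E F-1)(S_1^2-S_2^2)-2\ell\Cov(F,v).
\end{equation}
By Taylor's formula, $m\le N\bar r\le Nr(m)+CL^2/N\le Nr(m)+C\eta^2d$. Further, $\ell\le m/2$, $|S_1^2-S_2^2|\le2-S_1^2-S_2^2$ and $m(1-S_1^2)\ge\rho\sqrt m\,\delta\ge d\delta$. So the first two terms of \eqref{first} sum to at most $2Nr(m)+C\eta^2d-d\delta/2$.

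The analysis of variance gives $(2m-1)v=Q(U_1)-Q(\cS_k)-B$, where $B\ge0$ and $\E B=S_1^2\le1$. Since $\theta X=W_\theta-18\,\Omega_\theta$, Lemma \ref{moments} yields
$$
2\ell\Cov(F,v)\ge\frac{\ell\sqrt m}{\kappa(2m-1)}\sum_\theta\Cov(F_\theta,\theta X)-1\ge\tfrac12\eta d\,T-C\eta d\rho^{1/4}-1.
$$

{\em The corrections $\Psi_1$ and $\Psi_2$.} We use $\Psi^2\le3(\Psi_1^2+\Psi_2^2+\Psi_3^2)$. We have
$$
\frac{r_+^2-r_-^2}r\le\frac{C\eta d\rho}{\sqrt m}\qquad\mbox{and}\qquad JF=\frac{m^{1/4}}{2\sqrt\rho}\sum_\theta\theta^{1/2}\cJ_\theta F_\theta.
$$
The Cauchy--Schwarz inequality, $d^2\le\sqrt m$ and \eqref{d2} give
$$
3(\Psi_1/r)^2\le C\eta^2\sum_\theta\theta^{1/2}\left(\rho G_\theta^2+(1+\Omega_\theta)^2\right)Z_\theta.
$$
On the other hand, \eqref{d1} with $h(x)=x$ gives, at the same sample $\cS_{k+1}$,
$$
-2J\Psi_2=2\rho\sum_\theta\theta^{1/2}\cJ_\theta(G_\theta Z_\theta)\le\sum_\theta\theta^{1/2}\left(-\rho G_\theta^2+C(1+\Omega_\theta)^2\right)Z_\theta.
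$$
For small $\eta$ the terms with $G_\theta^2$ have a non-positive sum. By Lemma \ref{moments}, $\E[3(\Psi_1/r)^2-2J\Psi_2]\le C$.

Next, $\sum a_i^2\le\beta^2N\le\sqrt m/\rho$ and $(1-e^{-a^2})^2\le\omega(a)$. Hence $G_\theta^2\le\sqrt m\,\Omega_\theta/\rho$ by the Cauchy--Schwarz inequality, and
$$
\E(\Psi_2/r)^2\le C\sum_\theta\theta\,\E\,\Omega_\theta Z_\theta^2\le C.
$$

{\em The correction $\Psi_3$.} Here $J\Psi_3=\eta pd\,\cJ_1\Phi$. Since $\E\Phi^2\le C$ and $d\le\rho\sqrt m$, we have $\E(\Psi_3/r)^2\le C\eta^2d^2/(\rho\sqrt m)\le C\eta^2d$.

Altogether,
$$
\E(\hat t-t)^2\le2Nr(m)-\tfrac12\eta d\left(\delta+T+4p\,\E\cJ_1\Phi\right)+C\left(\eta^2d+\eta d\rho^{1/4}+1\right).
$$
By the first part of Lemma \ref{dich}, we can choose $p$ so that $4p\,\E\cJ_1\Phi\ge-\varepsilon/2$ for all populations. By the second part,
$$
\delta+T+4p\,\E\cJ_1\Phi\ge\min\{\varepsilon/2,\ 4pe^{-20}\}.
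$$
It remains to take $\eta$ small and then $d_0$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gain}]
Rescale $y$ so that the common planning value is 1, and let $d=d(N,\rho)$. In each of the other strata use an independent SRSWOR sample of size $\lceil x_w\rceil$ and the $\pi$-estimator. If $d$ is below a large absolute constant, doing the same in the two equal strata proves the claim.

Otherwise apply Proposition \ref{main} with $m=\lfloor N\rho+c'd\rfloor$, where $c'=\min\{1,c/8\}$ and $c$ is the constant of that proposition. Since $d^2\le N\rho$, the ratio $m/(N\rho)$ is close to 1, so $d(N,m/N)\ge d/2$. The mean squared error in the two strata is at most
$$
2Nr(m)-cd/2\le2Nr(N\rho)+4c'd-cd/2\le2Nr(N\rho),
$$
which is their share of $D^2$. The total sample size is at most $n-2c'd+K$.
\end{proof}

\section{Revisiting the Bickel and Lehmann bound}
Multiply $y$ and all $\sigma_w$ by the number $s$ from \eqref{rna}. Then $\sigma_w\ge f_w$, with equality when $\rho_w>0$, and
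\begin{equation}\label{bench}
D^2+n=\sum_{w\in\W}N_wf_w(\rho_w+1)=\sum_{w\in\W}N_w(1-\rho_w^2).
\end{equation}
We bound $\E(\hat t-t)^2+\E\tau$ from below, where $\E$ now also averages over a prior on $\cP$. Two priors are needed, one for each effect used in Section 2.

The first is rotation invariant, the classical device for a fixed sample size. What has to be added is an estimate of the gain from optional stopping.

\begin{lemma}\label{sphere}
Consider one stratum of size $N$, and let $f=1-\rho\in(0,1]$. There is a prior on populations with $S=f$ under which every non-adaptive strategy satisfies $\E(\hat t-t)^2+\E\tau\ge N(1-\rho^2)-1$. If $\rho>0$, then under the same prior every strategy satisfies
$$
\E(\hat t-t)^2+\E\tau\ge N(1-\rho^2)-C/\rho.
$$
\end{lemma}
\begin{proof}
Put $x=fN$ and $m=\rho N$, and write $\bar y_j$ for the mean of $y_1,\ldots,y_j$. Let $y_1=0$, and let the Helmert coordinates
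$$
z_j=\tfrac1f\sqrt{\tfrac j{j+1}}\,(y_{j+1}-\bar y_j),\qquad j=1,\ldots,N-1,
$$
be uniform on the sphere $\sum z_j^2=N-1$. Then $S=f$, and $y_2,\ldots,y_N$ are exchangeable. So we may assume that these units are observed in their natural order. The strategy ends knowing $y_1,\ldots,y_{\tau'}$, for a randomized stopping time $1\le\tau'\le\tau+1$.

We have $t-N\bar y_k=x\sum_{j\ge k}z_j/\sqrt{j(j+1)}$. Hence the posterior variance of $t$ given $y_1,\ldots,y_k$ is $v_k\psi(k)$, where
$$
\psi(k)=x^2\left(\tfrac1k-\tfrac1N\right),\qquad v_k=\tfrac1{N-k}\sum_{j\ge k}z_j^2\quad(k<N),\qquad v_N=v_{N-1}.
$$
The sequence $(v_k)$ is a martingale with mean 1. Moreover,
$$
\psi(k)+k=\psi(x)+x+(k-x)^2/k,\qquad\psi(x)+x=N(1-\rho^2).
$$
For a non-adaptive strategy $\tau'$ is independent of $(v_k)$, which gives the first claim.

If $m<4$, then $N<4/\rho$ and the second claim is trivial. Otherwise let $k_1=\lfloor N-m/2\rfloor$, so that $m/2\le N-k_1\le m$ and $k_1-1\ge N/5$. Put
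$$
H_k=v_k\psi(k)+k-v_{\min\{k,k_1\}}\psi(x)-x.
$$
By optional stopping, it suffices to show that $\E\min_kH_k\ge-C/\rho$. Let $B_k=(N-k)(v_k-1)$. The variance formula for the beta distribution gives
$$
\E B_k^2=\tfrac{2(N-k)(k-1)}{N+1}\le2(N-k).
$$

For $k\le k_1$,
$$
H_k=k+x^2v_k/k-x(1+v_k)\ge-x(1-\sqrt{v_k})^2\ge-x(v_k-1)^2.
$$
By Doob's inequality, $x\,\E\max_{k\le k_1}(v_k-1)^2\le8x/(N-k_1)\le16/\rho$.

For $k>k_1$ we have $k-x\ge m/2$, $\psi(k)\le N-k$ and $\psi(x)\le2(N-k_1)$. With $B^*=\max_{k\ge k_1}|B_k|$,
$$
H_k=\frac{(k-x)^2}k+(v_k-1)\psi(k)-(v_{k_1}-1)\psi(x)\ge\frac{m^2}{4N}-3B^*\ge-\frac{9N(B^*)^2}{m^2}.
$$
Now $-B_k/(k-1)$ is the mean of the exchangeable variables $z_j^2-1$, $j<k$, so it is a reverse martingale. Doob's inequality gives $\E(B^*)^2\le100\,\E B_{k_1}^2\le200m$. This completes the proof.
\end{proof}

The second prior is two-valued, with one parameter common to all strata. We combine the argument of van Trees (see Gill and Levit, 1995) with the sequential information bound of Wolfowitz (1947). The path of the parameter is chosen so that the sample sizes drop out.

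\begin{lemma}\label{two}
Consider the strata in a set $\B\subseteq\W$, and let $R^2=\sum_{w\in\B}x_w\rho_w^3$, $R\ge0$. There is a prior on populations with $S_w\le f_w$, $w\in\B$, under which every strategy for these strata satisfies
$$
\E(\hat t-t)^2+\E\tau\ge\sum_{w\in\B}N_w(1-\rho_w^2)-5|\B|-15R-40.
$$
There is another such prior under which, for every unbiased strategy, the left side is at least $\sum_{w\in\B}N_w(1-\rho_w^2)-|\B|$.
\end{lemma}
\begin{proof}
Let $b_w=f_w\sqrt{1-1/N_w}$ and $\tilde\rho_w=1-b_w$. Then $0<\tilde\rho_w\le\min\{1,\rho_w+f_w/N_w\}$, so
\begin{equation}\label{tilde}
N_w\tilde\rho_w^2\le N_w\rho_w^2+1,\qquad N_wb_w\tilde\rho_w^3\le x_w\rho_w^3+3.
\end{equation}
Let $\alpha=(4+R)^{-1/2}\le\frac12$, and define $\varphi_w(\vartheta)$ for $|\vartheta|\le\alpha$ by
$$
\varphi_w'=1-b_w\cos\varphi_w,\qquad\varphi_w(0)=0.
$$
As long as $|\varphi_w|\le2\tilde\rho_w\alpha$, we have $\tilde\rho_w\le\varphi_w'\le\tilde\rho_w+2b_w\tilde\rho_w^2\alpha^2\le\frac32\tilde\rho_w$. Hence these bounds hold on the whole interval. In particular $|\varphi_w|\le1$ and, by \eqref{tilde},
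\begin{equation}\label{phi}
N_w(\varphi_w')^2\le N_w\tilde\rho_w^2+5\alpha^2N_wb_w\tilde\rho_w^3\le N_w\rho_w^2+5+5\alpha^2x_w\rho_w^3.
\end{equation}

Let $\vartheta$ have the density $\alpha^{-1}\cos^2(\pi\vartheta/2\alpha)$ on $[-\alpha,\alpha]$. Its Fisher information is $I=\pi^2/\alpha^2$. Given $\vartheta$, let the values be independent, those in $U_w$ being $\pm b_w$ with probabilities $(1\pm\sin\varphi_w)/2$. Then $S_w\le f_w$. A unit of $U_w$ has variance $b_w^2\cos^2\varphi_w$ and Fisher information $(\varphi_w')^2$.

We may assume that $\E\hat t^2<\infty$. Let $\tau_w$ be the sample size in $U_w$, and let $\mu$ be the mean of $t$ given $\vartheta$ and the data. Thus $\mu$ is the sum of the observed values plus $\sum_w(N_w-\tau_w)b_w\sin\varphi_w$. Let $\Lambda$ be the derivative in $\vartheta$ of the joint log-density of $\vartheta$ and the data. The scores of successive observations are martingale differences, so
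$$
\E\Lambda^2=I+\E\sum_w\tau_w(\varphi_w')^2.
$$
For a fixed outcome of the random device there are finitely many possible data. Integration by parts gives
$$
\E(\hat t-\mu)\Lambda=\E\,\partial_\vartheta\mu=\E\sum_w(N_w-\tau_w)b_w\varphi_w'\cos\varphi_w.
$$
Therefore
\begin{align*}
\E(\hat t-t)^2&\ge\E(t-\mu)^2+2\,\E(\hat t-\mu)\Lambda-\E\Lambda^2\\
&=\E\sum_w\left[(N_w-\tau_w)(b_w\cos\varphi_w+\varphi_w')^2-N_w(\varphi_w')^2\right]-I.
\end{align*}
Since $b_w\cos\varphi_w+\varphi_w'=1$, this reads
\begin{equation}\label{vt}
\E(\hat t-t)^2+\E\tau\ge\sum_wN_w\left(1-\E(\varphi_w')^2\right)-I.
\end{equation}
The first claim follows from \eqref{phi}, $\alpha^2R^2\le R$ and $I\le40+10R$.

For an unbiased strategy, $\E_\vartheta(\hat t-\mu)=0$ for every $\vartheta$. Differentiating at 0 gives $\E_0(\hat t-\mu)\Lambda=\E_0\,\partial_\vartheta\mu$, where $\Lambda$ is now the score of the data alone. So \eqref{vt} holds with $\vartheta=0$ and $I=0$. As $\varphi_w'(0)=\tilde\rho_w$, the second claim follows from \eqref{tilde}.
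\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
Treat each stratum of $\A$ as a block with the prior of Lemma \ref{sphere}. Treat $\B=\W\setminus\A$ as one more block, with the first prior of Lemma \ref{two}. Make the blocks independent.

The selection of units depends only on observed values and the random device. So the blocks stay independent a posteriori, each following its prior conditioned on its own observed values. Hence $\E(\hat t-t)^2$ is at least the sum of the expected posterior variances of the block totals. For a given block, the other blocks act as part of the random device, and the corresponding lemma applies to the posterior mean of its total. Summing over the blocks and using \eqref{bench}, we get
$$
\E(\hat t-t)^2+\E\tau\ge D^2+n-C\sum_{w\in\A}1/\rho_w-5K-15R-40.
$$
This proves \eqref{lim}. The particular case follows on taking $\A=\{w:\rho_w\ge(K^2/n)^{1/5}\}$.

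For non-adaptive strategies, use the first claim of Lemma \ref{sphere} in every stratum. For unbiased strategies, use the second claim of Lemma \ref{two} with $\B=\W$. In both cases $\E(\hat t-t)^2+\E\tau\ge D^2+n-K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (i) follows from Theorem \ref{gain} and from \eqref{lim} with $\A=\W$ and with $\A=\emptyset$. The upper bound in (ii) is part of Theorem \ref{limit}. For the lower bound, take two strata of size $N=\lceil n/2+n^{4/5}\rceil$ with $\sigma_w=1$, and $K-2$ strata of size 2 with $\sigma_w=2$. For large $n$ the small strata are {\em take-all} and the large ones have $\rho\sim2n^{-1/5}$. Thus $d(N,\rho)\ge cn^{1/5}$, and Theorem \ref{gain} applies.
\end{proof}

\section{Final remarks and conclusions}
On the class $\cP$, {\em rNa} is optimal to within one unit per stratum among non-adaptive strategies and among unbiased strategies. Among all strategies it can be improved by an unbounded number of units, and for fixed $K\ge2$ the largest saving has exact order $n^{1/5}$. By \eqref{lim}, a saving of this order requires a stratum with $\rho_w$ of order $n^{-1/5}$. If every stratum is either {\em take-all} or has a sampling fraction bounded away from 1, the saving is $O(K)$.

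We did not optimize the constants. The strategy of Section 2 serves to show that the bound is sharp, and we do not propose it for surveys of realistic size. We leave open whether the factor $K^{3/5}$ is sharp when $K$ grows with $n$. Running the strategy in many pairs of strata does not settle this, because the biases of the pairs may add up.

\vspace{5mm}\noindent{\small
{\bf References}
\begin{enumerate}
\item ``Accelerated Gauss-Newton methods: Uniform optimality with inexact, sketched and stochastic linearizations,'' preprint, {\em arXiv}, 2612.45365.
\item Aggarwal, O.P. (1959), ``Bayes and minimax procedures in sampling from finite and infinite populations I,'' {\em Annals of Mathematical Statistics}, 30, 206-218.
\item Aronow, P.M., and Lopatto, P. (2026), ``Minimax unbiased estimation for finite populations with bounded outcomes,'' {\em arXiv}, 2605.20572.
\item Bickel, P.J., and Lehmann, E.L. (1981), ``A minimax property of the sample mean in finite populations,'' {\em Annals of Statistics}, 9(5), 1119-1122.
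\item \'Etor\'e, P., and Jourdain, B. (2010), ``Adaptive optimal allocation in stratified sampling methods,'' {\em Methodology and Computing in Applied Probability}, 12, 335-360.
\item Gill, R.D., and Levit, B.Y. (1995), ``Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound,'' {\em Bernoulli}, 1, 59-79.
\item Hodges, J.L., and Lehmann, E.L. (1950), ``Some problems in minimax point estimation,'' {\em Annals of Mathematical Statistics}, 21, 182-197.
\item Hodges, J.L., and Lehmann, E.L. (1970), ``Deficiency,'' {\em Annals of Mathematical Statistics}, 41, 783-801.
\item Joshi, V.M. (1979), ``The best strategy for estimating the mean of a finite population,'' {\em Annals of Statistics}, 7(3), 531-536.
\item Neyman, J. (1934), ``On the two different aspects of the representative method,'' {\em Journal of the Royal Statistical Society}, 97, 558-625.
\item Stein, C. (1981), ``Estimation of the mean of a multivariate normal distribution,'' {\em Annals of Statistics}, 9(6), 1135-1151.
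\item Stenger, H. (1989), ``Asymptotic analysis of minimax strategies in survey sampling,'' {\em Annals of Statistics}, 17(3), 1301-1314.
\item Weso\l owski, J., Wieczorkowski, R., and W\'ojciak, W. (2022), ``Optimality of the recursive Neyman allocation,'' {\em Journal of Survey Statistics and Methodology}, 10(5), 1263-1275; {\em arXiv}, 2105.14486.
\item Wolfowitz, J. (1947), ``The efficiency of sequential estimates and Wald's equation for sequential processes,'' {\em Annals of Mathematical Statistics}, 18, 215-230.
\item Zhao, J. (2023), ``Adaptive Neyman allocation,'' {\em arXiv}, 2309.08808.
\end{enumerate}}

\appendix
\section{Appendix: Estimates for the two-phase strategy}
We use the notation of Section 2 and usually omit the index $\theta$. All statistics are translation invariant, so we assume that $\sum_{U_1}y_i=0$. Then $Q(\cS)\le\sum_{U_1}y_i^2\le N$. For $|\cS|\ge k$, the Cauchy--Schwarz inequality on $U_1\setminus\cS$ gives
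\begin{equation}\label{mean}
|\bar y_\cS|\le\sqrt{2mN}/k\le C\sqrt\rho.
\end{equation}
Note that $\rho N\beta^4=\theta^2$. With $\nu(x)=\min\{x,x^2\}$ we have
\begin{equation}\label{om}
\tfrac12\nu(a^2)\le\omega(a)\le\nu(a^2),\qquad2\omega(a)\le a\,\omega'(a)\le4\omega(a).
\end{equation}

\begin{proof}[Proof of Lemma \ref{delet}]
A superscript $(i)$ denotes the value at $\cS\setminus\{i\}$. Deleting $i$ increases $\theta X$ by $a_i^2$ and replaces each other $a_j$ by $a_j+a_i/k$. Each of the functions $\phi(a)=\omega(a)$, $g(a)$, $ag(a)$ satisfies $|\phi'(a)|\le Ca^2$. Since $\sum a_j^2\le\beta^2N$, the deletion changes $\sum_j\phi(a_j)$ by $-\phi(a_i)+R_i(\phi)$, where
$$
R_i(\phi)=\sum_{j\ne i}\big(\phi(a_j+a_i/k)-\phi(a_j)\big),\qquad|R_i(\phi)|\le C\beta^2|a_i|.
$$
We also have $\beta^2|a_i|\le\beta^3\sqrt N\le d^{-1/2}$ and $\rho\beta^2\sum a_i^2\le1$. Put $\lambda_i=\sqrt\rho\,(|g(a_i)|+\beta^2|a_i|)$. As $\rho a^2\le2$ on the support of $g$,
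\begin{equation}\label{lam}
|G^{(i)}-G|+|\Omega^{\circ(i)}-\Omega^\circ|\le C\lambda_i,\qquad\sqrt\rho\sum_i|a_i|\lambda_i\le1+\Omega^\circ.
\end{equation}
For $\theta=1$ this gives $|\Phi_0^{(i)}-\Phi_0|\le C\lambda_i/(1+\Omega^\circ)$, and hence $|\cJ_1\Phi_0|\le C$.

Next, $Z^{(i)}=Z\exp(-a_i^2+\zeta_i)$, where $\zeta_i=18\rho\,(\omega(a_i)-R_i(\omega))\le a_i^2/2+1$ for small $\rho$. Thus $Z^{(i)}\le eZ$. Write $Z^{(i)}=Z(e^{-a_i^2}+\epsilon_i)$. Then $|\epsilon_i|\le C$ and $|\epsilon_i|\le|\zeta_i|e^{1-a_i^2/2}$, so
\begin{equation}\label{eps}
\sum_i|a_i\epsilon_i|\le C\rho\sum_i\left(\omega(a_i)+\beta^2a_i^2\right)\le C(1+\Omega).
\end{equation}
The cut-off $\chi$ acts only where $\rho a^2\ge1$. Hence $\sqrt\rho\,|a(1-e^{-a^2})-g(a)|\le\rho\,\omega(a)$. Using $\sum a_i=0$, we obtain
\begin{equation}\label{JZ}
|\cJ Z+GZ|\le C(1+\Omega)Z.
\end{equation}
By \eqref{lam}, $|\cJ(h(G)Z)-h(G)\cJ Z|\le C\sqrt\rho\sum|a_i|\lambda_iZ^{(i)}\le C(1+\Omega)Z$. This proves \eqref{d1}.

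Finally,
$$
F_\theta^{(i)}-F_\theta=\frac{Z-Z^{(i)}}{(1+Z)^2}+\frac{(Z-Z^{(i)})^2}{(1+Z)^2(1+Z^{(i)})}.
$$
Since $|a|(1-e^{-a^2})^2\le\omega(a)$, inequality \eqref{eps} gives $\sum|a_i|(Z-Z^{(i)})^2\le C\rho^{-1}(1+\Omega)Z^2$. Together with \eqref{JZ}, this yields
$$
|\cJ F_\theta|\le C\,\frac Z{1+Z}\left(|G|+\rho^{-1/2}(1+\Omega)\right).
$$
Now \eqref{d2} follows from $Z^2/(1+Z)^2\le Z$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{moments}]
Let $\cS$ be $\cS_k$ or $\cS_{k+1}$. Put
$$
b_i=\beta y_i,\qquad\bar\Omega=\rho\sum_{i\in U_1}\omega(b_i),\qquad\tilde\Omega=\rho\sum_{i\in\cS}\omega(b_i).
$$
The number $\bar\Omega=\bar\Omega_\theta$ is not random, and \eqref{om} implies
\begin{equation}\label{geo}
2\bar\Omega_\theta\le\bar\Omega_{2\theta}\le4\bar\Omega_\theta.
\end{equation}
If $|a-b|\le\beta$, then $|\omega'(a)|\le C(\omega(b)+\beta^4)/\beta$. This follows from \eqref{om} by considering $|b|\le2\beta$ and $|b|>2\beta$ separately. So \eqref{mean} gives $|\Omega-\tilde\Omega|\le C\sqrt\rho\,(\tilde\Omega+\theta^2)$. Also $\tilde\Omega\le\bar\Omega$ and $\E(\bar\Omega-\tilde\Omega)\le2\rho\bar\Omega$. Consequently,
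\begin{equation}\label{comp}
\tfrac12\tilde\Omega-1\le\Omega\le2\bar\Omega+1,\qquad\E|\Omega-\bar\Omega|\le C\sqrt\rho\,(\bar\Omega+\theta^2).
\end{equation}

Let $c_i=2\kappa b_i^2-18\rho\,\omega(b_i)\in[0,2b_i^2]$. By \eqref{comp} and $Q\le\sum_\cS y_i^2$,
$$
Z^2\le\exp\Big(36-2\kappa\beta^2(k-1)+\sum_{i\in\cS}c_i\Big).
$$
Maclaurin's inequality gives $\E\prod_{i\notin\cS}e^{-c_i}\le\big(\frac1N\sum_{U_1}e^{-c_i}\big)^{N-|\cS|}$. Moreover, $e^{-c_i}-1+c_i\le c_i(1-e^{-c_i})\le4\omega(b_i)$. Hence
$$
\E\exp\sum_{i\in\cS}c_i\le\exp\Big(\tfrac{|\cS|}N\sum_{i\in U_1}c_i+8\bar\Omega\Big)\le\exp\left(2\kappa\beta^2(k+1)-\bar\Omega\right).
$$
Thus $\E Z^2\le e^{40-\bar\Omega}$. Since $\Omega\le2\bar\Omega+1$, the first claim follows.

By \eqref{comp}, $|\Cov(\Omega,F_\theta)|\le C\sqrt\rho\,(\bar\Omega+\theta^2)$. As $0\le1-F_\theta\le Z$, we also have $|\Cov(\Omega,F_\theta)|\le(2\bar\Omega+1)\,\E Z\le C/\bar\Omega$. Use the first bound when $\bar\Omega_\theta\le\rho^{-1/4}$ and the second otherwise. By \eqref{geo}, both sums are dominated by geometric series and are at most $C\rho^{1/4}$.
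\end{proof}

\begin{proof}[Proof of Lemma \ref{dich}]
By Lemma \ref{delet}, with $\theta=1$,
\begin{equation}\label{JPhi}
\cJ\Phi\ge A\,\cJ\Phi_0+\big(G\tanh G-2C_1(1+\Omega)\big)Z\ge-C-C(1+\Omega)Z.
\end{equation}
By Lemma \ref{moments}, the right side is bounded in $L^2$. This gives the first claim. For the second it suffices to take any sequence of populations and of pairs $(N,m)$ with $d\to\infty$ and $\delta+T\to0$, and to show that $\liminf\E\cJ_1\Phi\ge e^{-19}$. Along such a sequence $\rho\to0$ and $m\to\infty$.

{\em Part 1: the unseen sum of squares is nearly constant.} For each population let $\theta$ be the largest scale with $\bar\Omega_\theta\le20$. It exists by \eqref{geo}. At $\cS_k$ we have $0\le\E W\le C$. Since $F_\theta$ is the logistic function of $W$,
$$
T\ge\Cov(W,F_\theta)=\E\Big[(W-\E W)\Big(F_\theta-\tfrac1{1+e^{-\E W}}\Big)\Big]\ge c\,\E\,\nu(|W-\E W|).
$$
So $\E|W-\E W|\to0$, and \eqref{comp} gives $\beta^2\,\E|Q-\E Q|\to0$. Let $P=\sum_{i\in U_1\setminus\cS_k}b_i^2$. Then $\beta^2Q=\sum_{U_1}b_i^2-P-\beta^2k\bar y_{\cS_k}^2$, where $\E\,k\bar y_{\cS_k}^2\le1$. Hence $\E|P-\E P|\to0$.

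{\em Part 2: the population is nearly two-valued.} Choose $2m$ disjoint ordered pairs $(i_l,j_l)$ of units of $U_1$ at random, and put
$$
\gamma_l=|b_{i_l}^2-b_{j_l}^2|,\qquad\Sigma=\sum_l\gamma_l^2,\qquad V=\sum_l\nu(\gamma_l).
$$
The sum $\sum_l(b_{i_l}^2-b_{j_l}^2)$ is a difference of two variables distributed as $P$, so it tends to 0 in $L^1$. Its law does not change when its terms get independent random signs. By Khintchine's inequality, $\E\sqrt\Sigma\to0$.

Let $\Sigma_l$ and $V_l$ be the sums with term $l$ omitted. Then $\sqrt{\Sigma_l}\le\sqrt{V_l}+V_l\le1+2V_l$, so
$$
\sqrt\Sigma\ge\sum_{l:\,\gamma_l>0}\frac{\gamma_l^2}{\gamma_l+\sqrt{\Sigma_l}}\ge\sum_l\frac{\nu(\gamma_l)}{2+2V_l}.
$$
For large $N$ we have $\E(V_l\mid i_l,j_l)\le\frac{N(N-1)}{(N-2)(N-3)}\E V\le2\,\E V$. Jensen's inequality gives $\E\sqrt\Sigma\ge\E V/(2+4\,\E V)$. Therefore
$$
\E V=\tfrac{2m}{N(N-1)}\sum_{i,j\in U_1}\nu(|b_i^2-b_j^2|)\to0.
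$$
At least half of the units $j$ have $y_j^2\le2$. For one of them, with $\gamma=y_j^2$,
\begin{equation}\label{near}
\rho\sum_{i\in U_1}\nu\left(\beta^2|y_i^2-\gamma|\right)\to0.
\end{equation}
If $|y_i|>2$, then $|y_i^2-\gamma|\ge y_i^2/2$. So $\rho\sum_{|y_i|>2}\omega(b_i)\to0$. The other units contribute at most $4\rho\beta^4N\le4$ to $\bar\Omega_\theta$. If $\theta<1$, then \eqref{geo} gives $\bar\Omega_{2\theta}\le16+o(1)$, contrary to the choice of $\theta$.

Thus eventually $\theta=1$ and $\rho\beta^4=1/N$. For $|y_i|\le2$, the term in \eqref{near} equals $(y_i^2-\gamma)^2/N$. For $|y_i|>2$, it is at least $|y_i^2-\gamma|/N$. Hence $\frac1N\sum|y_i^2-\gamma|\to0$. Since $\delta\to0$ implies $S_1\to1$, we get $\gamma\to1$. By \eqref{mean} and \eqref{om}, uniformly over sets $\cS$ of size $k+1$,
\begin{equation}\label{samp}
\frac1N\sum_{i\in\cS}|u_i^2-1|\to0,\qquad\rho\sum_{i\in\cS:\,|u_i|>3}\omega(a_i)\to0.
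\end{equation}

{\em Part 3: the shrinkage gains.} By \eqref{samp}, we have $Q/N\to1$, $\Omega\to1$ and $\max_i\rho a_i^2\to0$, uniformly in $\cS$. In particular, eventually $\Omega^\circ=\Omega$. In \eqref{lam} we now have $\max_i\lambda_i\to0$ and
$$
|\Omega^{\circ(i)}-\Omega^\circ|\le\rho\,|a_ig(a_i)|+C\rho\beta^2|a_i|=o(\lambda_i).
$$
Thus $\Phi_0^{(i)}-\Phi_0=\frac12\tanh'(G)\,(G^{(i)}-G)+o(\lambda_i)$, uniformly in $i$ and $\cS$, and
$$
\cJ\Phi_0=\tfrac12\tanh'(G)\,\cJ G+o(1).
$$
By the mean value theorem, for some $t_i\in[0,1]$,
$$
\cJ G=-\Omega^\circ+\rho\sum_ia_iR_i(g)=-\Omega^\circ+\frac\rho k\sum_ia_i^2\sum_{j\ne i}g'(a_j+t_ia_i/k).
$$
All the arguments satisfy $\rho a^2\le1$, where $g'\ge0$. For $|u_j|\le3$ the value of $g'$ is $\beta^2(3u_j^2+o(1))$, because $|u_i|/k\le\sqrt N/k\to0$. By \eqref{samp}, the inner sum is at least $(3-o(1))\beta^2N$. Since $\rho\beta^2\sum a_i^2=Q/N\to1$, we get $\cJ G\ge2-o(1)$. Hence
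$$
\cJ\Phi_0\ge\tanh'G-o(1).
$$

By Part 1 and $\delta\to0$, we have $X(\cS_k)\to0$ in $L^1$. The difference $X(\cS_k)-X(\cS_{k+1})$ is non-negative, with mean at most $m^{-1/2}$. So $Z(\cS_{k+1})\to e^{-18}$ in probability. With probability tending to 1 we therefore have $e^{-19}\le Z\le1$ and $\Omega\le2$. On this event, \eqref{JPhi} and \eqref{defA} give
$$
\cJ\Phi\ge\left(A\tanh'G+G\tanh G-6C_1\right)Z-o(1)\ge e^{-19}-o(1).
$$
The complementary event contributes at least $-o(1)$ to $\E\cJ\Phi$, because the lower bound in \eqref{JPhi} is bounded in $L^2$. Hence $\liminf\E\cJ_1\Phi\ge e^{-19}$.
\end{proof}

\end{document}
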